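\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OP}{\mathbf{\Omega}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{nte}{Remark}

\begin{document}
\title{The Sample Complexity of Geometric Stochastic Gradient Descent for Separable Analysis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric stochastic gradient descent (SGD) has been observed to learn a co-sparse analysis operator from fewer samples when the filters are constrained to be separable. We determine, up to logarithmic factors, how many samples it needs. For signals of size $p_1\times\dots\times p_T$ with $p_1\le\dots\le p_T$ and $p$ entries, which are sparsified by an orthogonal separable operator, the answer is $p\cdot\max_k\big(p_k/(p_1\cdots p_{k-1})\big)^2$. This is $p^2$ for square image patches and $p^{1+2/T}$ for cubes, whereas the same method needs $p^3$ samples if separability is ignored.

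The lower bound allows the step sizes, batch sizes, numbers of filters and random restarts to be chosen adaptively. The upper bound is a global recovery guarantee for all filters. For cubes it is also attained from every initial operator, with one constant step size and simultaneous updates of all factors. The formula reflects a cascade in which each learned factor speeds up the learning of the others. In particular, the shape that is fastest to learn is not the one with the fewest parameters.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{signal} $\mathbf s\in\RR^p$ obeys the co-sparse analysis model \cite{nam} if many of its responses to a set of filters are close to zero, that is,
\begin{equation}
\OP\mathbf s\approx\boldsymbol\alpha\quad\text{for a sparse }\boldsymbol\alpha .
\end{equation}
The filters are the rows of $\OP$, and they are usually learned from examples. For images, videos and other signals of size $p_1\times\dots\times p_T$, one may require the operator to be \emph{separable}, $\OP=\OP^{(1)}\otimes\dots\otimes\OP^{(T)}$.

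Seibert, W\"ormann, Gribonval and Kleinsteuber \cite{swgk} proposed to learn the factors by SGD along geodesics of the set of matrices with unit rows. In their experiments a planted operator was recovered from fewer samples when separability was imposed, and they related this to a generalization bound. A bound of this kind compares the empirical cost with the expected cost. It leaves open whether the nonconvex iteration finds the operator at all, how many samples it consumes on the way, and whether the non-separable iteration could do equally well after better tuning.

We answer these three questions for orthogonal ground truth operators. Order the modes so that $p_1\le\dots\le p_T$. Our main result, Corollary~\ref{cor:main} in Section~\ref{sec:upper}, says that optimally tuned geometric SGD needs
\begin{equation}\label{eq:law}
N=p\,\Lambda^2,\qquad \Lambda=\max_{1\le k\le T}\frac{p_k}{p_1\cdots p_{k-1}},
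\end{equation}
samples, up to a power of $\log p$. With fewer samples, every learned filter is almost orthogonal to every true filter (Theorem~\ref{thm:lower}). With more, all filters are recovered from a random start (Theorem~\ref{thm:upper}). For cubes they are even recovered from an arbitrary start (Theorem~\ref{thm:cube}). Table~\ref{tab} lists some cases.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Samples needed by geometric SGD for signals with $p$ entries, up to logarithmic factors.}
\label{tab}\centering
\begin{tabular}{l||c|c}
\hline
Imposed structure & Order of the parameter count & Samples\\ \hline
none & $p^2$ & $p^3$\\
$n\times n$ & $p$ & $p^2$\\
$n\times n^2$ & $p^{4/3}$ & $p^{5/3}$\\
$n\times\dots\times n$ ($T$ modes) & $p^{2/T}$ & $p^{1+2/T}$\\ \hline
\end{tabular}
\end{table}

The mechanism behind \eqref{eq:law} is specific to separable operators. Once the factor in mode $l$ has been learned, the mean gradient in every other mode is about $p_l$ times larger, while the gradient noise keeps its order of magnitude. The factors are therefore learned from the smallest to the largest, and the hardest step of this cascade determines $N$.

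We keep the manifold, the geodesic update and the sparsity measure of \cite{swgk}. Our setting differs from theirs in three respects. The true factors are orthogonal, although the learned ones may be overcomplete. Redundant filters are deleted or redrawn instead of being penalized. Finally, each batch is fresh and its step size is fixed before it is drawn, which excludes a line search on that batch.

\section{Notation}
Vectors and matrices are set in bold face and tensors in calligraphic letters. The symbol $\times_k$ stands for the $k$-mode product, and $\|\cdot\|_4^4$ is the sum of the fourth powers of all entries. The order $T\ge1$ is fixed, and $T=1$ is the non-separable case. For $2\le p_1\le\dots\le p_T$ we put
\[
p=\prod_kp_k,\qquad L=\log p,\qquad P_k=\prod_{l<k}p_l,\qquad \Lambda_k=\max_{j\le k}\frac{p_j}{P_j},\qquad\Lambda=\Lambda_T .
\]
Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $T$, on the sparsity measure and on the law of the variable $\xi$ introduced below. We always assume that $p$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(p^{-D})$ for every fixed $D$. All such estimates are uniform, so polynomially many of them can be combined. Powers of $L$ have not been optimized.

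\section{Related Work}
Guarantees for learning analysis operators have mostly been local or have concerned the value of the cost. Yaghoobi \emph{et al.}~\cite{yag} give conditions for local identifiability. Sandbichler and Schnass \cite{ss} prove descent properties of online algorithms and redraw filters that become too coherent, a device that we adopt. For separable dictionaries, local identifiability and minimax lower bounds are established in \cite{sh1,sh2}. None of these results bounds the time that SGD needs to reach the true operator.

For $T=1$ our problem is an instance of orthogonal dictionary learning and of independent component analysis (ICA). In \cite{gbw,bjs}, full-batch descent on the sphere is shown to succeed from a random start. The proofs use invariant cones around the true filters, as does our Lemma~\ref{lem:lock}(ii). Ren and Lee \cite{rl} combine a similar initial gap with overparametrization in their analysis of online SGD for multi-index models.

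For online ICA with the kurtosis contrast, Ge \emph{et al.}~\cite{ge} prove polynomial convergence with injected noise. Li and Jordan \cite{lj} find one component with about $p^4$ samples from a random start. Escape from saddle points by sampling noise alone is studied in \cite{dan}. For our contrasts and sources, Lemma~\ref{lem:lock} finds a component with about $p^3$ samples from every start. Its proof rests on a potential that measures the splitting of all pairs of coordinates at once.

Ben Arous \emph{et al.}~\cite{bgj} determine the sample complexity of online SGD for a single hidden direction. Their lower bound concerns a constant step size that is small in terms of the sample size. Ricci \emph{et al.}~\cite{rbg} deduce the threshold $p^3$ for ICA with one non-Gaussian direction, so the exponent for $T=1$ was to be expected. In our model all directions are non-Gaussian, and the tuning may be adaptive. These are limits of SGD, not of all algorithms: other efficient methods solve ICA with about $p^2$ samples \cite{ay}.

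SGD for spiked tensors is analyzed in \cite{bgp} and, with block-wise updates, in \cite{dlf}. A running time set by the hardest of several successive steps also occurs in the leap complexity of \cite{abm}. To our knowledge, neither a global recovery guarantee nor a sample lower bound was known for the separable iteration, and the law \eqref{eq:law} is new.

\section{Sample Complexity: The Lower Bound}
We first fix the model and the class of algorithms. We then derive the properties of the gradient on which both bounds rely.

\subsection{Signal Model and Geometric SGD}
\begin{defi}\label{def:model}
Let $\OP_\star^{(k)}\in\RR^{p_k\times p_k}$ be unknown orthogonal matrices. The samples are independent tensors $\mathcal S$ such that the entries of $\mathcal S\times_1\OP_\star^{(1)}\cdots\times_T\OP_\star^{(T)}$ are independent copies of $\sqrt\xi\,z$. Here $z\sim\mathcal N(0,1)$, and $\xi$ is an independent non-constant random variable with values in $[\xi_-,\xi_+]\subset(0,\infty)$.
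\end{defi}

If $\xi$ is a Bernoulli variable plus a positive constant, this is a Gaussian signal with random co-support, corrupted by white noise. The same data satisfy Definition~\ref{def:model} with $T=1$, so the separable and the non-separable method can be compared on one source.

The cost of a sample is $\sum_j\psi(\alpha_j)$, summed over the entries of $\mathcal S\times_1\OP^{(1)}\cdots\times_T\OP^{(T)}$. The factor $\OP^{(k)}\in\RR^{m_k\times p_k}$ has unit rows. We assume that $\psi\in C^3$ is even, that $\psi''$ and $\psi'''$ are bounded, and that
\[
\Psi(t)=\EE\,\psi(\sqrt t\,z)\quad\text{satisfies}\quad \Psi'>0>\Psi''\ \text{ on }[\xi_-,\xi_+].
\]
This holds for the measure $\psi(\alpha)=\log(1+\nu\alpha^2)$ of \cite{swgk} with any fixed $\nu>0$.

Consider a row $\q$ of $\OP^{(k)}$, and put $n=p_k$ and $d=p/n$. Let $\A\in\RR^{n\times d}$ be the mode-$k$ unfolding of a sample and let $\W=\bigotimes_{l\ne k}\OP^{(l)}$, with $\W=1$ if $T=1$. The Riemannian gradient of the cost with respect to $\q$ is
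\[
(\mathbf I-\q\q^\top)\,\A\W^\top\psi'(\W\A^\top\q).
\]
Let $\G$ be its average over a fresh batch of $B$ samples. A geodesic step of size $\eta$ is
\begin{equation}\label{eq:step}
\q'=\cos\theta\;\q-\frac{\sin\theta}{\theta}\,\eta\G,\qquad\theta=\eta\|\G\| .
\end{equation}
Expectations that refer to one step are conditional on the past.

\begin{defi}\label{def:adm}
A run of geometric SGD is \emph{admissible} if it has the following properties.
\begin{enumerate}
\item Before each iteration, rows may be deleted and inserted, leaving every factor nonempty. Each initial or inserted row is uniformly distributed on its sphere given the past. Rows created together may be dependent.
\item The batch size $B$ and a step size $\eta\ge0$ for each row are arbitrary functions of the past, subject to $\EE\theta^2\le c_0$.
\item There are at most $p^{10}$ iterations, and at most $p^{10}$ rows are created.
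\end{enumerate}
\end{defi}

Here $c_0>0$ is a small constant that does not depend on $p$. Thus a filter may turn by a constant angle in every iteration.

The update and the uniform distributions are invariant under orthogonal changes of coordinates in each mode. In all proofs we may therefore take $\OP_\star^{(k)}=\mathbf I$.

\subsection{Mean and Fluctuation of the Gradient}
We need a concentration inequality of second order, obtained by the iteration method of \cite{aw}.

\begin{lem}\label{lem:poinc}
Let $Z$ be an even $C^2$ function, with polynomially bounded derivatives, of a vector of independent copies of $\sqrt\xi z$. Then for $\ell\ge2$,
\[
\|Z-\EE Z\|_{L^\ell}\le C\ell^2\,\big\|\,\|\nabla^2Z\|_F\big\|_{L^\ell}.
\]
\end{lem}
\begin{proof}
Let $\varrho$ be the density of $\sqrt\xi z$. Conditioning on $\xi$ and using the Gaussian Mills ratio gives $\Pr(\sqrt\xi z>t)\le C\varrho(t)$ for $t\ge0$. If $f(0)=0$, integration by parts on each half-line yields $\EE f^2\le2C\,\EE|ff'|$. Hence the Poincar\'e inequality $\Var f\le4C^2\EE f'^2$ holds. It passes to product measures with the same constant, and it implies
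\[
\|f-\EE f\|_{L^\ell}\lesssim\ell\,\big\|\,\|\nabla f\|\,\big\|_{L^\ell}
\]
for locally Lipschitz $f$, see \cite{aw}. Apply this to $f=Z$ and to $f=\|\nabla Z\|$. Since $Z$ is even, $\EE\nabla Z=0$, so the Poincar\'e inequality also gives $\EE\|\nabla Z\|^2\lesssim\EE\|\nabla^2Z\|_F^2$. These three estimates prove the claim.
\end{proof}

The other modes influence the row $\q$ mainly through two numbers,
\begin{equation}\label{eq:betas}
\beta=\|\W\|_4^4=\prod_{l\ne k}\|\OP^{(l)}\|_4^4,\qquad
s=\|\W^\top\W\|_F=\prod_{l\ne k}\|\OP^{(l)\top}\OP^{(l)}\|_F .
\end{equation}
The first governs the mean of the gradient and the second its noise. We write
\[
x_a=q_a^2,\qquad\vb=-\EE\G,\qquad\eps=-\eta(\G-\EE\G),\qquad\sigma=\eta s/\sqrt B,
\]
so that $-\eta\G=\eta\vb+\eps$. Both $\vb$ and $\eps$ are orthogonal to $\q$.

\begin{lem}\label{lem:grad}
The following holds for every $\W$ with unit rows.
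\begin{enumerate}
\item[(i)] $v_a=q_ah_a$, where $\sum_ax_ah_a=0$ and $h_a-h_b=\gamma_{ab}(x_a-x_b)$ with $\gamma_{ab}\asymp\beta$. In particular,
\begin{equation}\label{eq:h}
h_a=\sum\nolimits_bx_b\gamma_{ab}(x_a-x_b).
\end{equation}
\item[(ii)] For unit vectors $\ub\perp\q$ and $\ell\ge2$, we have $\EE\langle\eps,\ub\rangle^2\ge c\sigma^2$ and $\|\langle\eps,\ub\rangle\|_{L^\ell}\le C\ell^{5/2}\sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathbf w_j$ be the rows of $\W$, and let $\xi_{ai}$ be the variance attached to the entry $(a,i)$ of $\A$.

(i) Given these variances, $\q^\top\A\mathbf w_j$ is Gaussian with variance $t_j=\sum_ax_a\zeta_{aj}$, where $\zeta_{aj}=\sum_iw_{ji}^2\xi_{ai}\in[\xi_-,\xi_+]$. The derivative of the expected cost with respect to $q_a$ is therefore $2q_a\sum_j\EE[\zeta_{aj}\Psi'(t_j)]$. Projecting onto $\q^\perp$ gives $v_a=q_ah_a$ with $\sum_ax_ah_a=0$ and
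\[
h_a-h_b=-2\sum\nolimits_j\EE\big[(\zeta_{aj}-\zeta_{bj})\Psi'(t_j)\big].
\]
We use the exchange argument familiar from majorization theory \cite{mp}. Swapping $\zeta_{aj}$ and $\zeta_{bj}$ preserves the joint law and lowers $t_j$ by $(x_a-x_b)(\zeta_{aj}-\zeta_{bj})$. Average the two expressions and apply the mean value theorem. This gives
\[
\gamma_{ab}=-\sum\nolimits_j\EE\big[(\zeta_{aj}-\zeta_{bj})^2\Psi''(\tilde t_j)\big],\qquad\tilde t_j\in[\xi_-,\xi_+].
\]
For $a\ne b$ we have $\EE(\zeta_{aj}-\zeta_{bj})^2=2\Var(\xi)\|\mathbf w_j\|_4^4$, and hence $\gamma_{ab}\asymp\beta$.

(ii) For one sample, $\langle\G,\ub\rangle$ equals $Z=Y^\top f(X)$, where $X=\A^\top\q$, $Y=\A^\top\ub$ and $f(X)=\W^\top\psi'(\W X)$. For a diagonal matrix $\mathbf D$ we have
\begin{equation}\label{eq:WDW}
\|\W^\top\mathbf D\W\|_F^2=\sum\nolimits_{j,j'}D_jD_{j'}\langle\mathbf w_j,\mathbf w_{j'}\rangle^2 .
\end{equation}
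Given the variances, the pairs $(X_i,Y_i)$ are independent and Gaussian with covariance at least $\xi_-\mathbf I$. Conditioning on $X$ as well shows $\Var Z\ge\xi_-\EE\|f(X)\|^2$. Bessel's inequality and Gaussian integration by parts give
\[
\EE[\|f\|^2\mid\xi]\ge\xi_-\|\EE[\nabla f\mid\xi]\|_F^2 .
\]
The last matrix is $\W^\top\mathbf D\W$ with $D_j=2\Psi'(t_j)\ge c$. So $\Var Z\ge cs^2$ by \eqref{eq:WDW}, which is the first claim.

The function $Z$ is even in $\A$, and the entries of $(X,Y)$ are orthonormal linear forms in $\A$. The nonzero blocks of the Hessian in $(X,Y)$ have the form $\W^\top\mathbf D\W$, with $D_j=\psi''(\mathbf w_j^\top X)$ or $D_j=\psi'''(\mathbf w_j^\top X)\,\mathbf w_j^\top Y$. In both cases $\|D_j\|_{L^\ell}\lesssim\sqrt\ell$. Thus \eqref{eq:WDW} gives $\|\,\|\nabla^2Z\|_F\|_{L^\ell}\lesssim\sqrt\ell\,s$. The Hessian of a batch average is block diagonal, so for it the bound is divided by $\sqrt B$. Lemma~\ref{lem:poinc} completes the proof.
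\end{proof}

We call a step \emph{regular} if $\|\eps\|_\infty\le L^3\sigma$. By part (ii) with $\ell=cL^{6/5}$, each step is regular w.o.p.

\subsection{Lower Bound for Adaptively Tuned SGD}
We can now show that no admissible tuning overcomes \eqref{eq:law}. Small steps collect too little signal, while the noise of large steps erases the signal already collected.

\begin{thm}\label{thm:lower}
There is a constant $C_1$ such that, for every admissible run and every $k$, the following holds w.o.p. As long as at most $p\Lambda_k^2/L^{C_1}$ samples have been used, every row $\om$ of every factor $l\ge k$ satisfies
\begin{equation}\label{eq:deloc}
\|\OP_\star^{(l)}\om\|_\infty\le L^{12}/\sqrt{p_l}.
\end{equation}
If $m_l\ge p_l$ for all $l$ at all iterations, and all nonzero step sizes satisfy $\eta/B\ge L^{C_1}/(p\Lambda_k)$, then \eqref{eq:deloc} holds during the entire run.
\end{thm}
\begin{proof}
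After decreasing $k$ we may assume $\Lambda_k=p_k/P_k$. Stop the run when \eqref{eq:deloc} first fails. For the first claim, stop it also before the sample budget is exceeded. Put $z_0=L^{12}$. Consider a row of a factor $l\ge k$ before the stop, and let $n=p_l$, $d=p/n$, $M=\prod_{j\ne l}m_j$ and $\rho=\sigma\sqrt n$.

\emph{Size of the drift:}
The rows of a factor $j$ have $\|\cdot\|_4^4\le z_0^2/p_j$ if $j\ge k$, and $\|\cdot\|_4^4\le1$ otherwise. Hence
\[
\beta\le z_0^{2T-2}MP_k/d,\qquad s\ge\operatorname{tr}(\W^\top\W)/\sqrt d=M/\sqrt d .
\]
The number of filters cancels in $\beta/s$. By \eqref{eq:h}, $|h_a|\lesssim\beta z_0^2/n$. Since $\eta=\rho\sqrt B/(s\sqrt n)$ and $n\ge p_k$, we obtain
\[
\sqrt n\,\eta|v_a|\le\rho\tau,\qquad\tau=Cz_0^{2T+1}\sqrt{B/(p\Lambda_k^2)} .
\]
In the first claim, $\sum\tau^2\le1$ over all iterations if $C_1$ is large. In the second claim $M\ge d$, so every nonzero step has $\rho\ge\eta\sqrt{p/B}\ge\tau$. In that case we redefine $\tau=0$. In both cases,
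\begin{equation}\label{eq:driftlow}
\sqrt n\,\eta|v_a|\le\rho(\tau+\rho),\qquad\sum\tau^2\le1 .
\end{equation}

\emph{Size of the rotation:}
Lemma~\ref{lem:grad}(ii) gives $\EE\theta^2\ge c\rho^2$, so $\rho^2\le Cc_0\le1$. The same lemma and \eqref{eq:driftlow} give $\EE\theta^4\le C\rho^4$. For small $c_0$ it follows that
\begin{equation}\label{eq:sin}
\EE\sin^2\theta\ge\EE\theta^2-\EE\theta^4/3\ge c\rho^2 .
\end{equation}

\emph{One coordinate:}
Let $z=\sqrt nq_a$, and write \eqref{eq:step} as $z'=z\cos\theta+w$. In a regular step,
\[
\theta\le2L^3\rho,\qquad|w|\le2L^3\rho,\qquad|w\cos\theta-\sqrt n\epsilon_a|\le\tau^2+CL^9\rho^2 .
\]
Suppose that $|z|\ge L^{10}$. The inequality $|z'|\le|z|+(z'^2-z^2)/(2|z|)$ yields
\[
\frac{|z'|-|z|}{L^{10}}\le\tau^2+y,\qquad
y=-\frac{\sin^2\theta}2+\operatorname{sgn}(z)\frac{\sqrt n\epsilon_a}{L^{10}}+\frac{C\rho^2}L .
\]
In a regular step $|y|\le1$, and so $e^y\le1+y+y^2$. The right-hand side is positive for all $y$, and by \eqref{eq:sin}
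\[
\EE[y+y^2]\le-\tfrac16\EE\sin^2\theta+C\rho^2/L\le0 .
\]
If instead $|z|<L^{10}$, a regular step gives $|z'|\le2L^{10}$. Hence $U=\exp(|z|/L^{10})$ always satisfies
\[
\EE[U'\mathbf 1_{\rm regular}]\le e^{\tau^2}U+e^2 .
\]

A new row has $|z|\le L$ w.o.p. Set $U$ to zero permanently if this fails, if a step is irregular, or if the row is deleted. Then $U_t\exp(-\sum_{i<t}\tau_i^2)-e^2t$ is a supermartingale from the creation of the row onward. So $\EE U\le Cp^{10}$ at the stop. A violation of \eqref{eq:deloc} by this coordinate requires $U>e^{L^2}$. Markov's inequality and a union bound over rows and coordinates finish the proof.
\end{proof}

\begin{nte}
By the second claim, at a fixed step size the batch size must be at least about $\eta p^{3/2}$ for separable square patches, and about $\eta p^2$ without separability. In \cite[Table~I]{swgk}, recovery sets in at batch sizes $25$ and $100$, respectively. The agreement is only qualitative, since those experiments lie outside our assumptions.
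\end{nte}

\section{Global Convergence of Stochastic Gradient Descent}\label{sec:upper}
We first follow one row while the other factors may change. The result is then applied to two learning schemes.

\subsection{Dynamics of a Single Filter}
Let $B=1$ and let $\eta$ be constant. We assume that, at every iteration, $\W$ is determined by the past and
\begin{equation}\label{eq:H}
d\le s^2\le5^Td,\qquad\beta_0\le\beta\le d,\qquad p^{-2}\le\lambda:=\frac{\eta pn}{\beta_0}\le2L^{-30},
\end{equation}
where $\beta_0\in[1,n]$ is fixed. If the row is deleted or \eqref{eq:H} fails, we can continue the row fictitiously with the last valid $\W$. The lemmas below therefore apply to the actual row up to that time.

Put $\kappa=\eta\beta_0$ and
\[
r=\sum_ax_a^2\ge\frac1n,\qquad V=\sum_ax_a(x_a-r)^2=\frac12\sum_{a,b}x_ax_b(x_a-x_b)^2\le r .
\]
From \eqref{eq:H} we get
\begin{equation}\label{eq:scales}
\kappa\le\eta\beta\le\lambda/n,\qquad\sigma^2\asymp\kappa\lambda/n^2,\qquad\sigma\lesssim\lambda n^{-3/2}.
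\end{equation}
Lemma~\ref{lem:grad}(i) gives $\|\vb\|^2\lesssim\beta^2V$. So a regular step satisfies
\begin{equation}\label{eq:theta}
\|\q'-\q-\eta\vb-\eps\|\le\theta^2\lesssim\frac\lambda n\big(\eta\beta V+L^6\kappa\big),\qquad\theta\lesssim\frac{L^3\lambda}n .
\end{equation}

The drift vanishes at each of the $3^n-1$ unit vectors whose nonzero entries have equal modulus. The next lemma shows that, up to logarithmic factors, these critical points cause no delay.

\begin{lem}\label{lem:escape}
Assume \eqref{eq:H}. From any starting point, w.o.p. $\max_ax_a>3/4$ at some iteration $t\le L^5n/\kappa$.
\end{lem}
\begin{proof}
Let $K\ge1$ be a large constant and $\delta^2=K\lambda/n^2$. For large $p$ we have $L\delta\le1/n$, and the constants below do not depend on $K$. Define
\[
\phi(u)=\log(1+u^2/\delta^2),\qquad\chi(u)=u^2/(\delta^2+u^2).
\]
For bounded $u$ and $i=1,2,3$,
\begin{equation}\label{eq:phi}
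\phi\lesssim L\chi,\qquad u\phi'=2\chi,\qquad\phi''\ge2(1-3\chi)/\delta^2,\qquad|\phi^{(i)}|\lesssim(\delta+|u|)^{-i}.
\end{equation}
Our potential is
\[
\Phi(\q)=KL^2\log r+F(\q),\qquad F(\q)=\sum\nolimits_{a\ne b}x_ax_b\,\phi(x_a-x_b).
\]
The first term rewards concentration and the second rewards the splitting of ties. We regard $F$ as a function on $\RR^n$. With $\chi_{ab}=\chi(x_a-x_b)$, set
\[
\bar\chi=\sum\nolimits_{a,b}x_ax_b\chi_{ab},\qquad R=\sum\nolimits_{a,b}x_ax_b(x_a+x_b)\chi_{ab}.
\]
Suppose that $\max_ax_a\le3/4$. We estimate the increments on regular steps. Irregular steps change the resulting expectations by $O(p^{-D})$ for every $D$, because $\Phi$ and the Taylor terms have polynomially bounded second moments. This is negligible compared with $\kappa/n\ge p^{-5}$.

\emph{Change of $\log r$:}
Write $(q_a^3/r)_a=\q+\ub$. Then $\ub\perp\q$ and $\|\ub\|^2=V/r^2\le n$. Moreover,
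\[
\langle\ub,\vb\rangle=\frac1{2r}\sum\nolimits_{a,b}x_ax_b(x_a-x_b)(h_a-h_b)\asymp\beta V/r .
\]
By convexity of $\|\cdot\|_4^4$, we have $r'\ge r(1+y)$ with
\[
y=4\langle\q+\ub,\q'-\q\rangle=4\langle\ub,\eta\vb+\eps\rangle+O(\theta^2),\qquad|y|\le1/2 .
\]
Use $\log(1+y)\ge y-y^2$, the bound $\EE\langle\ub,\eps\rangle^2\lesssim n\sigma^2$, and \eqref{eq:scales}--\eqref{eq:theta}. This gives
\begin{equation}\label{eq:A}
\EE\log r'-\log r\ge c\eta\beta V/r-CL^6\lambda\kappa r .
\end{equation}

\emph{Effect of the drift on $F$:}
Let $\tilde\q=\q+\eta\vb$, so that $\tilde x_a=x_a(1+\eta h_a)^2$. By Lemma~\ref{lem:grad}(i), $\tilde x_a-\tilde x_b=(1+\mu_{ab})(x_a-x_b)$ with
\[
1+\mu_{ab}=\tfrac12\big[(1+\eta h_a)^2+(1+\eta h_b)^2\big]+\eta\gamma_{ab}(x_a+x_b)\big(1+\tfrac\eta2(h_a+h_b)\big).
\]
Thus $|\mu_{ab}|\le1/2$ and $\mu_{ab}\ge c\eta\beta(x_a+x_b)-\eta(|h_a|+|h_b|)$. By \eqref{eq:phi}, the change of $\phi(x_a-x_b)$ equals $\mu_{ab}\chi_{ab}$ times a number in $[c,C]$. Its new value is $O(L\chi_{ab})$, and the relative change of $x_ax_b$ is $O(\eta|h_a|+\eta|h_b|)$. By Cauchy--Schwarz,
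\[
F(\tilde\q)-F(\q)\ge c\eta\beta R-CL\eta\sum\nolimits_{a,b}x_ax_b|h_a|\chi_{ab}\ge\eta\beta\big(cR-CL\sqrt{V\bar\chi}\big).
\]
Writing $x_a=r+(x_a-r)$, we also find $R\ge2r\bar\chi-2\sqrt{V\bar\chi}\ge r\bar\chi-V/r$. Hence $V\bar\chi\le(V/r)(R+V/r)$, and Young's inequality gives
\begin{equation}\label{eq:B}
F(\tilde\q)-F(\q)\ge c\eta\beta R-CL^2\eta\beta V/r .
\end{equation}

\emph{Effect of the noise on $F$:}
A Taylor expansion, carried out in the appendix, gives
\begin{equation}\label{eq:taylor}
\begin{split}
F(\q')-F(\tilde\q)={}&\langle\nabla F(\tilde\q),\eps\rangle+2\sum\nolimits_{a\ne b}\tilde x_a\tilde x_b\,\phi''(\tilde x_a-\tilde x_b)(\tilde q_a\epsilon_a-\tilde q_b\epsilon_b)^2\\
&+O\big(\sqrt\lambda\,r\,(L^9\kappa+\eta\beta V)\big).
\end{split}
\end{equation}
The first term has mean zero. The projection of $q_a\mathbf e_a-q_b\mathbf e_b$ onto $\q^\perp$ has squared norm $x_a+x_b-(x_a-x_b)^2\ge(x_a+x_b)/4$. Since $\tilde q_a=q_a(1+O(\lambda))$, Lemma~\ref{lem:grad}(ii) gives
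\[
\EE(\tilde q_a\epsilon_a-\tilde q_b\epsilon_b)^2\asymp\sigma^2(x_a+x_b).
\]
Furthermore, $\sigma^2/\delta^2\asymp\kappa/K$ and $\sum_{a\ne b}x_ax_b(x_a+x_b)=2\sum_ax_a^2(1-x_a)\ge r/2$. By the lower bound on $\phi''$ in \eqref{eq:phi}, the sum in \eqref{eq:taylor} has mean at least $(\kappa/K)(cr-CR)$.

\emph{Conclusion:}
Together with \eqref{eq:A} and \eqref{eq:B}, this yields
\[
\EE\Phi(\q')-\Phi(\q)\ge\Big(c\eta\beta-\frac{C\kappa}K\Big)R+(cK-C)L^2\frac{\eta\beta V}r+\Big(\frac cK-CKL^9\sqrt\lambda\Big)\kappa r .
\]
Fix $K$ so large that the first two terms are nonnegative. For large $p$ the third is $\gtrsim\kappa/n$. Since $|\Phi|\lesssim L^3$ on the sphere, optional stopping shows that the expected time until $\max_ax_a>3/4$ is $O(L^3n/\kappa)$. This holds conditionally on any past. Markov's inequality, applied to $cL^2$ consecutive time intervals, proves the lemma.
\end{proof}

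We say that a row is \emph{locked at $a$} if $1-|q_a|\le1/(nL)$. We also define the disjoint cones
\[
\mathfrak C_a=\{\q:\ |q_b|\le(1-1/L)|q_a|\text{ for all }b\ne a\}.
\]

\begin{lem}\label{lem:lock}
Assume \eqref{eq:H} and let $t_0=L^6n/\kappa$.
\begin{enumerate}
\item[(i)] From any starting point, w.o.p. the row is locked at one and the same coordinate for all $t_0\le t\le p^{10}$.
\item[(ii)] If it starts in $\mathfrak C_a$, then w.o.p. its entry of largest modulus is $q_a$ for all $t\le p^{10}$.
\item[(iii)] A uniformly distributed row lies in $\mathfrak C_a$ with probability at least $c/n$.
\end{enumerate}
\end{lem}
\begin{proof}
Restricting the noise to regular steps introduces a negligible bias. Azuma's inequality and \eqref{eq:scales} therefore show that, for deterministic weights $c_i$, w.o.p.
\begin{equation}\label{eq:azuma}
\Big|\sum\nolimits_ic_i\epsilon_a^{(i)}\Big|\le\frac{L^4\sqrt{\kappa\lambda}}n\Big(\sum\nolimits_ic_i^2\Big)^{1/2},
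\end{equation}
where $i$ counts the iterations.

(i) Restart the clock at the time given by Lemma~\ref{lem:escape}. Say that $q_a>\sqrt{3/4}$, and put $E=1-q_a$. While $x_a\ge2/3$, we have $h_a\ge c\beta E$ by \eqref{eq:h}, and $V\le(1-r)/2\le2E$. So \eqref{eq:theta} gives
\[
E'\le(1-c\kappa)E-\epsilon_a+CL^6\lambda\kappa/n .
\]
Iterating and using \eqref{eq:azuma}, we get $E_t\le e^{-c\kappa t}E_0+1/(2nL)$. This bound keeps $x_a\ge2/3$, and it shows that the row is locked for $t\ge L^2/\kappa$.

(ii) By (i) it suffices to consider $t\le\lceil t_0\rceil$. Let $q_a>0$ and $y_0=1/(L\sqrt n)$. The quantities $Y=q_a-\varsigma q_b$, with $b\ne a$ and $\varsigma=\pm1$, all start at $y_0$ or above. Stop when one of them falls below $y_0/2$. Until then $q_a\ge n^{-1/2}$ is the largest entry, and \eqref{eq:h} gives $h_a\ge c\beta\sum_bx_b(x_a-x_b)^2\ge c\beta V$.

If $y_0/2\le Y<y_0$, then $\varsigma q_b>0$, and therefore
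\[
v_a-\varsigma v_b=Yh_a+\varsigma q_b(h_a-h_b)\ge c\beta VY .
\]
Since $2L^3\sigma\le Y$, it follows from \eqref{eq:step} and \eqref{eq:theta} that
\[
Y'-Y\ge\epsilon_a-\varsigma\epsilon_b+Y(c\eta\beta V-2\theta^2)\ge\epsilon_a-\varsigma\epsilon_b-CL^6\lambda\kappa y_0/n .
\]
Consider an excursion of $Y$ below $y_0$. It starts at most $2\theta=o(y_0)$ below that level. By \eqref{eq:azuma}, applied to all time intervals, the noise contributes $O(L^7\sqrt{\lambda/n})=o(y_0)$. The last term contributes $O(L^{12}\lambda y_0)=o(y_0)$. Hence $Y$ does not reach $y_0/2$.

(iii) Represent the row by a standard Gaussian vector $(z_b)$. Choose $t\le\sqrt{2L}$ with $\Pr(|z_b|>t)=1/n$, and let $t'=t/(1-1/L)$. With probability at least $1/e$, all $b\ne a$ satisfy $|z_b|\le t$. The hazard rate of $|z_a|$ at $y$ is at most $y+1$. So $\Pr(|z_a|>t')\ge n^{-1}e^{-(t'-t)(t'+1)}\ge c/n$, and independence gives the claim.
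\end{proof}

\subsection{Operators of Arbitrary Shape}
We call the factor $\OP^{(k)}$ \emph{recovered} if it has $p_k$ rows and, after a permutation, each row $\om$ and the corresponding true row $\om_\star$ satisfy $1-|\langle\om,\om_\star\rangle|\le1/(p_kL)$. The matching error of \cite{swgk} for this factor is then at most $1/L$. The following schedule trains the factors in the order of the cascade.

\begin{algo}\label{alg:one}
Start from uniformly distributed orthogonal factors. For $k=1,\dots,T$, do the following.
\begin{enumerate}
\item Replace $\OP^{(k)}$ by $\lceil p_kL^2\rceil$ independent uniform rows.
\item Perform $\lceil2L^{36}p\Lambda_k^2\rceil$ iterations with $B=1$. Use the step size $\eta=1/(L^{30}p\Lambda_k)$ in mode $k$ and zero in the other modes.
\item Scan the rows of $\OP^{(k)}$, and delete each row whose inner product with a retained earlier row exceeds $1/2$ in modulus.
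\end{enumerate}
\end{algo}

\begin{thm}\label{thm:upper}
W.o.p., for every $k$, Algorithm~\ref{alg:one} has recovered the factors $1,\dots,k$ after $O(L^{36}p\Lambda_k^2)$ samples.
\end{thm}
\begin{proof}
Suppose that the factors $l<k$ are recovered. Each of them is within Frobenius distance $\sqrt{2/L}$ of a signed permutation matrix, and the factors $l>k$ are orthogonal. By \eqref{eq:betas}, $d\le s^2\le4^Td$.

Every $p_l\times p_l$ matrix with unit rows has $1\le\|\cdot\|_4^4\le p_l$, and a recovered one has $\|\cdot\|_4^4\ge p_l(1-1/L)^4$. Therefore
\[
d\ge\beta\ge\max\{1,P_k/2\}\ge\beta_0:=\max\{1,p_k/(2\Lambda_k)\}.
\]
With this $\beta_0$, condition \eqref{eq:H} holds and $t_0\le2L^{36}p\Lambda_k^2$.

By Lemma~\ref{lem:lock}(iii), all $p_k$ cones contain an initial row, except with probability $p_ke^{-cL^2}$. By parts (i) and (ii), all rows are locked at the end of the stage, and every coordinate is taken. Two locked rows have absolute inner product $1-o(1)$ if they share their coordinate, and $o(1)$ otherwise. The scan thus keeps exactly one row per coordinate. Induction over $k$ proves the theorem, since $\Lambda_k$ is nondecreasing.
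\end{proof}

The two bounds together give our main result.

\begin{cor}\label{cor:main}
Up to a factor $L^{O(1)}$, the least number of samples with which an admissible run recovers all factors with probability at least $1/2$ is $p\Lambda^2$. This equals $p^3$ for $T=1$ and $p^{1+2/T}$ for $p_1=\dots=p_T$. For every shape,
\[
p\Lambda^2\ge p^{1+2/(2^T-1)},
\]
with equality exactly when $p_k=p_1^{2^{k-1}}$ for all $k$.
\end{cor}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $k=T$, because $L^{12}/\sqrt{p_T}\to0$. Under \eqref{eq:H} we have $\EE\theta^2\lesssim\lambda^2$. So Algorithm~\ref{alg:one} is admissible if it is aborted in the negligible event that \eqref{eq:H} fails, and Theorem~\ref{thm:upper} gives the upper bound.

Finally, put $P_{T+1}=p$. The inequalities $P_{k+1}=p_kP_k\le\Lambda P_k^2$ imply $p\le\Lambda^{2^T-1}$. Equality means $p_k=\Lambda P_k$ for all $k$, that is, $p_k=\Lambda^{2^{k-1}}$.
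\end{proof}

\subsection{Simultaneous Updates from an Arbitrary Start}
In \cite{swgk} the patches are square and all factors are updated together. For modes of equal size, the optimal sample count is reached in this way too, without a schedule and without surplus filters.

\begin{algo}\label{alg:two}
Let $T\ge2$ and $p_k=m_k=n$ for all $k$. Start from any factors with unit rows, and repeat the following.
\begin{enumerate}
\item In each factor, for $j=2,\dots,n$, redraw the row $\om_j$ uniformly as long as
\[
\max_{i<j}|\langle\om_i,\om_j\rangle|>0.8\qquad\text{or}\qquad\sum\nolimits_{i<j}\langle\om_i,\om_j\rangle^2>2 .
\]
\item Draw one sample and update all rows of all factors by \eqref{eq:step}, with $\eta=1/(L^{30}pn)$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:cube}
For every initial operator, w.o.p. all factors in Algorithm~\ref{alg:two} are recovered at all iterations $L^{40}p^{1+2/T}\le t\le p^{10}$.
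\end{thm}
\begin{proof}
By Markov's inequality and concentration on the sphere, each draw passes both tests with probability at least $1/3$. So the first step terminates. Afterwards $n\le\|\OP^{(k)\top}\OP^{(k)}\|_F^2\le5n$ for every $k$, which gives the bounds on $s$ in \eqref{eq:H}.

We divide time into phases $j=1,\dots,n$. Suppose that, in every factor, the first $j-1$ rows are locked at distinct coordinates, which we call occupied. These rows are within Frobenius distance $\sqrt{2/L}$ of an orthonormal system. Hence they pass both tests, and row $j$ always passes the second test. Since $T\ge2$, the locked rows of another factor ensure that \eqref{eq:H} holds with $\beta_0=\max\{1,j/4\}$.

Apply Lemma~\ref{lem:lock} to row $j$ of each factor, at the start of the phase and after each redraw. Within $t_j=\lceil4L^6n/(\eta j)\rceil$ iterations, the row is redrawn or locked. If it is locked at an occupied coordinate, it is redrawn. If it is locked at a free coordinate, it passes both tests and remains locked as long as \eqref{eq:H} holds. Conversely, \eqref{eq:H} holds as long as the earlier rows remain locked. By induction over the iterations, neither property fails before time $p^{10}$.

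A fresh row lies in the cone of a free coordinate with probability at least $c(n-j+1)/n$. By Lemma~\ref{lem:lock}(ii), its entries at occupied coordinates then stay below $1/\sqrt2$ in modulus. Such a row is never redrawn, and it locks at the free coordinate. So w.o.p. $O(L^2n/(n-j+1))$ draws suffice in each factor. The phases can therefore be given deterministic lengths whose sum is at most
\[
C\sum_{j=1}^n\frac{L^2n}{n-j+1}\cdot\frac{L^6n}{\eta j}\le\frac{CL^9n}\eta=CL^{39}pn^2 .\qedhere
\]
\end{proof}

\begin{nte}
The proof treats the $n$ rows one after another, yet this costs only a logarithmic factor. The reason is the factor $1/j$ in $t_j$: the filters already found in one mode accelerate the search in the others.
\end{nte}

\section{Conclusion}
For orthogonal separable operators, geometric SGD converges globally, and its optimal sample count is $p\Lambda^2$ up to logarithmic factors. Separability gives an advantage that no admissible tuning of the non-separable iteration can make up. For square patches this advantage is a factor $p$. It is governed by the ratio $\beta/s$ in \eqref{eq:betas} rather than by the number of parameters, and it is largest when the mode sizes grow doubly exponentially. We have not treated overcomplete ground truth operators, penalty terms, or step sizes that depend on the current batch. Whether the same law holds there remains open.

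\appendix
\section*{Remainder Estimates for Lemma~\ref{lem:escape}}
We prove \eqref{eq:taylor} for a regular step. Put $y_a=x_a+1/n$, so that $\sum_ay_a=2$ and $\sum_ay_a^2\le4r$. On the segments from $\tilde\q$ to $\tilde\q+\eps$ and from there to $\q'$, the square of the $a$-th coordinate is $O(y_a)$.

One summand of $F$ has the form $f=w\,\phi(u)$, where $w=\alpha_1^2\alpha_2^2$, $u=\alpha_1^2-\alpha_2^2$, and $\alpha_1,\alpha_2$ are the coordinates $a,b$. Let $S=\alpha_1^2+\alpha_2^2$, and let $\partial$ be the derivative in a unit direction of this plane. Then
\[
|\partial u|\lesssim S^{1/2},\quad|\partial^2u|\lesssim1,\quad|\partial w|\lesssim(wS)^{1/2},\quad|\partial^iw|\lesssim S^{2-i/2},\quad S\le|u|+2\sqrt w .
\]

\emph{Second order:}
The term $w\phi''(u)(\partial u)^2$ of $\partial^2f$ produces the sum displayed in \eqref{eq:taylor}. By \eqref{eq:phi}, the other terms satisfy
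\[
|w\phi'\partial^2u|+|\partial w\,\phi'\partial u|+|\partial^2w\,\phi|\lesssim w/\delta+LS .
\]
Summing over all pairs and using $\|\eps\|_\infty\le L^3\sigma$, their contribution is
\[
\lesssim L^6\sigma^2(1/\delta+Ln)\lesssim L^6\sigma^2/\delta\lesssim L^6\sqrt\lambda\,\kappa r .
\]

\emph{Third order:}
The product rule and $y_a+y_b\ge1/n\ge L\delta$ give
\[
|\partial^3f|\lesssim\frac{wS^{3/2}}{\delta^3}+\frac{S^{5/2}}{\delta^2}+\frac{S^{3/2}}\delta+LS^{1/2}
\lesssim\frac{y_ay_b(y_a+y_b)}{\delta^3}+\frac{(y_a+y_b)^2}{\delta^2}.
\]
The sum over all pairs is $\lesssim r/\delta^3+nr/\delta^2\lesssim r/\delta^3$. By \eqref{eq:scales}, $\sigma^2/\delta^2\lesssim\kappa\le\lambda$. The Taylor remainder is therefore $\lesssim L^9\sigma^3r/\delta^3\lesssim L^9\sqrt\lambda\,\kappa r$.

\emph{Passage from $\tilde\q+\eps$ to $\q'$:}
At a point $\hat\q$ of this segment, with squared entries $\hat x_a$,
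\[
\partial_aF=4\hat q_a\sum\nolimits_b\hat x_b\big[\phi(\hat x_a-\hat x_b)+\hat x_a\phi'(\hat x_a-\hat x_b)\big].
\]
By \eqref{eq:phi}, $\hat x_a|\phi'(\hat x_a-\hat x_b)|\lesssim1+\hat x_b/\delta$. Hence $\|\nabla F\|\lesssim L+r/\delta\lesssim r/\delta$. By \eqref{eq:theta}, $F$ changes along the segment by $O(\theta^2r/\delta)=O\big(\sqrt\lambda\,r(\eta\beta V+L^6\kappa)\big)$. Adding the three errors gives \eqref{eq:taylor}.

\end{document}
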